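# The Lookup Error of Combinatorial Bayesian Optimization on Random Convex Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial Bayesian optimization can be run in a continuous space by multiplying Boolean vectors of length $m$ by a random $d\times m$ matrix. A query is chosen in the convex hull of the images and then replaced by the nearest entry of a lookup table. We ask how far this replacement can move the query. For entries uniform on $[-1,1]$ and any $2\le d=o(m)$, the largest move is $(\kappa+o(1))(d-1)^2\log^2(m/d)/m$ with high probability, where $\kappa\approx0.839$ is an explicit constant. We prove the corresponding formula for all isotropic, log-concave, subgaussian columns, whose distribution enters only through its smallest central section. For $d=m^{o(1)}$, the same theorem gives the asymptotic linear discrepancy of these matrices.

## 1 Introduction

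Surrogate models and acquisition functions are easiest to handle on convex domains. To obtain one from a combinatorial space, Kim et al. (2022) map each Boolean vector $b$ to $Rb$, where $R$ is a uniformly random matrix. Their method, CBO-Lookup, optimizes the acquisition function over the convex hull of these points and evaluates the combination whose image is nearest to the optimizer.

Their regret analysis takes the query to be a table entry, so this last move does not appear in it. The move can be small only if the table nearly fills the polytope. The table has $2^m$ entries, but few of them lie near the boundary, where an optimizer may well end up.

In this paper we determine how far a point of the polytope can be from the table. The answer involves

$$
J(\tau)=\int_0^\infty\big(1-(1+e^{-t})^{-\tau}\big)\,dt,
\qquad
\kappa=\min_{\tau>0}\frac{(1+\tau)^2}{4\tau J(\tau)}. \tag{1}
$$

Numerically, $\kappa\approx0.839$, attained at $\tau\approx3.7$.

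**Contributions.** We prove upper and lower bounds that agree in the leading constant, for every latent dimension $2\le d=o(m)$ and for a class of matrices that includes uniform and Gaussian ones. The upper bound rests on a rounding result that holds simultaneously for all fractional vectors of sufficient entropy. The lower bound finds exceptional directions in which few combinations are nearly optimal.

## 2 Related Work

In the maximum norm, our quantity is the linear discrepancy of Lovász et al. (1986). In the Euclidean norm, the Shapley–Folkman–Starr theorem bounds it by $\frac12\sqrt d$ times the largest column length (Starr, 1969; Fradelizi et al., 2018). That bound does not improve as $m$ grows.

Much smaller errors are known for central targets of random matrices. Lueker (1998) treats one dimension, Turner et al. (2020) the center of the polytope, and Becchetti et al. (2022) targets in $[-1,1]^d$. Borst et al. (2023) treat log-concave columns and targets near the image of a constant vector, when $m\ge\mathrm{poly}(d)$.

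The closest work concerns random integer programs, where a single boundary point, the optimum of the relaxation, is rounded. The order $\log^2m/m$ appears for the knapsack problem in Lueker (1982) and Goldberg and Marchetti-Spaccamela (1984), and for a fixed number of constraints in Dyer and Frieze (1989). With $k$ Gaussian constraints and $m\ge Ck^{4.5}$, Borst et al. (2020) bound the integrality gap by $O(k^{2.5}(k+\log m)^2/m)$. An acquisition function depends on $R$, so we must round all points at once. We know of no earlier asymptotic formula for this problem.

We borrow several ideas. Repairing a rounding error with columns of small reduced cost is the strategy of Dyer and Frieze (1989). Tracking the measure of a covered set comes from Lueker (1998), and Borst et al. (2023) control an offset by selecting columns greedily. Dey et al. (2021) and Borst et al. (2020) count nearly optimal solutions over all dual directions. We also use the maximum entropy parametrization of Barvinok and Hartigan (2010), an isoperimetric argument standard for Metropolis chains (Andrieu et al., 2024), and subadditivity in the style of Kindler and O'Donnell (2012).

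## 3 Combinatorial Bayesian Optimization with a Lookup Table

The search space is $\{0,1\}^m$. For $R\in\mathbb R^{d\times m}$, the table is $\widehat{\mathcal X}=R\{0,1\}^m$ and its convex hull is $\mathcal X=R[0,1]^m$. The *lookup error* in a norm $\|\cdot\|$ is

$$
\rho=\max_{x\in\mathcal X}\ \min_{b\in\{0,1\}^m}\|x-Rb\|.
$$

All limits are along sequences with $d\ge2$ and $m/d\to\infty$, and "w.h.p." means with probability tending to one. We write $|\cdot|$ for the Euclidean norm and put

$$
D=d-1,\quad \Lambda=\log\frac mD,\quad L=D\Lambda,\quad h=\frac{L^2}m,\quad \eta=\frac{D^2}m,\quad \ell=\lceil D\sqrt\Lambda\rceil .
$$

Thus $\eta=De^{-\Lambda}=h/\Lambda^2$. We make two assumptions.

- The columns $r_i$ are independent copies of a log-concave vector $r$ with mean zero and identity covariance. For a fixed $B$, we have $\mathbb E\exp(\langle v,r\rangle^2/B^2)\le2$ for every unit vector $v$.
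- On the Euclidean unit sphere, $\|\cdot\|$ has maximum $1$ and minimum $1/\Gamma$, where $\log\Gamma=o(\Lambda)$. The Euclidean norm always qualifies, and the maximum norm qualifies when $d=m^{o(1)}$.

Let $f_u$ be the density of $\langle u,r\rangle$, let $\|\cdot\|_*$ be the dual norm, and set

$$
f_*=\min_{|u|=1}\|u\|_*\,f_u(0).
$$

Positive constants $c,C$ depend only on $B$ and may change between occurrences. The symbols $O$ and $o$ may depend on fixed parameters, but are uniform over directions. Statements are for sufficiently large $\Lambda$. We collect four standard facts.

**Marginals.** Log-concavity is preserved by marginals, convolutions, slices and restrictions to convex sets. Every one- or two-dimensional orthogonal marginal $f$ of $r$ satisfies

$$
c\,\mathbf 1_{\{|x|\le c\}}\le f(x)\le Ce^{-c|x|^2}. \tag{2}
$$

The lower bound and $f\le C$ are in Lovász and Vempala (2007, Theorem 5.14). By log-concavity, $f\ge\min\{f(x),c\}$ on a ball of radius $c/2$ about $x/2$, so the subgaussian tail gives the decay. Since $\min_{|u|=1}\|u\|_*=1$, we have $c\le f_*\le C$.

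**Continuity.** Uniformly over unit vectors, $f_{u'}(t)=f_u(0)+o(1)$ as $|t|+|u-u'|\to0$. Indeed, $\log f_u$ is concave and bounded near zero, hence Lipschitz there. Also, by Chebyshev's inequality, the distribution functions for $u$ and $u'$ differ by at most $Cs+|u-u'|^2/s^2$ for every $s>0$. Consequently, if $\theta=\beta u$ with $|u|=1$ and $\beta\asymp m/L$, every fixed even integrable function $\chi$ satisfies

$$
m\,\mathbb E\chi(\langle\theta,r\rangle)=\Big(a(\theta)\int_0^\infty\chi+o(1)\Big)L,
\qquad a(\theta)=\frac{2f_u(0)m}{\beta L}. \tag{3}
$$

**Slices.** Call a law on $\mathbb R^D$ *regular* if it is log-concave and its one-dimensional marginals satisfy (2), with suitable constants. Condition $r$ on $\langle u,r\rangle$ taking a value in $[-c,c]$, or lying in a subinterval of it. By (2), its projection onto $u^\perp$ is then regular. A regular vector $g$ satisfies

$$
\mathbb E e^{c|g|^2/D}\le2,\qquad |\mathbb E e^{i\langle\omega,g\rangle}|\le C/|\omega|. \tag{4}
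$$

The first bound is Jensen's inequality over coordinates. The second holds because a bounded unimodal density has bounded variation.

**Matrix norms.** W.h.p.,

$$
\|R\|_{\rm op}\le2\sqrt m,\qquad
\max\{|Rw|:\|w\|_\infty\le1,\ \|w\|_1\le2L\}\le CL\sqrt\Lambda. \tag{5}
$$

For the first bound see Vershynin (2018, Theorem 4.6.1). The second is a subgaussian union bound over the $e^{O(L\Lambda)}$ signed sets of $\lceil2L\rceil$ columns and a $1/2$-net of the sphere.

## 4 Rounding Method

In this section we work in $\mathbb R^D$, which will be the hyperplane orthogonal to a direction $u$. Let $\gamma$ denote both the measure $\mathcal N(0,LI_D)$ and its density. Let $\mathbb B_s$ be the centered Euclidean ball of radius $s$, and let $H$ be the binary entropy in nats.

### 4.1 From entropy to volume

We first show that entropy slightly above $L$ spreads a random sum over a large set, at resolution $\eta$.

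**Lemma 1.** *Fix $\varepsilon,M>0$. Let $g_j$ be finitely many independent regular vectors, and let $q_j\in(0,1/2]$ satisfy $\sum H(q_j)\ge(1+\varepsilon)L$ and $\sum\sqrt{q_j}\le ML$. Independently take $\xi_j\sim\mathrm{Bernoulli}(q_j)$ and $U$ uniform on $\mathbb B_\eta$, and put*

$$X=U+\sum_j(\xi_j-q_j)g_j.$$

*There is $\delta=\delta(\varepsilon,M,B)>0$ such that, with probability at least $1-2e^{-10L}$ over the $g_j$, every Borel set $A$ with $\mathbb P(X\notin A\mid g)\le\delta/4$ has $\gamma(A)\ge e^{-\ell}$.*

*Proof.* Put $T=\operatorname{vol}\mathbb B_{1/\delta}$. Call a density $f$ *spread* if $\int\min\{f,T\}\ge\delta$. By concavity, mixtures of translates of a spread density are spread.

Suppose $f$ is not spread. Then $\Omega=\{f>T\}$ has volume at most $\delta/T$, and $\int_{\Omega^c}f\le\delta$. The function $k=\sqrt f\,\mathbf 1_\Omega$ has $\|k\|_2\le1$ and $\|k\|_1^2\le\delta/T$. For regular $g$, apply Plancherel's identity, split at frequency $1/\delta$, and use (4):

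$$
\mathbb E\int k(x)k(x-g)\,dx\le T\|k\|_1^2+C\delta\le C\delta .
$$

Since $\|\sqrt f-k\|_2\le\sqrt\delta$, it follows that

$$
\mathbb E\int\sqrt{f(x)f(x-g)}\,dx\le C\sqrt\delta. \tag{6}
$$

Let $X_j$ consist of $U$ and the first $j$ summands, and let $f_j$ be its density given $g$. Put $O_j=\int\sqrt{f_{j-1}(x)f_{j-1}(x-g_j)}\,dx\in[0,1]$. The inequality $H(p)\le2\sqrt{p(1-p)}$, applied to the posterior of $\xi_j$, shows that differential entropy satisfies

$$
\operatorname{Ent}(f_j)-\operatorname{Ent}(f_{j-1})=H(q_j)-H(\xi_j\mid X_j)\ge H(q_j)-2\sqrt{q_j}\,O_j .
$$

Set $O'_j=O_j$ if $f_{j-1}$ is not spread, and $O'_j=0$ otherwise. By (6), successive conditioning and the bound $e^{\lambda y}\le1+e^\lambda y$ on $[0,1]$,

$$
\mathbb P\Big(\sum\sqrt{q_j}\,O'_j\ge\varepsilon L/4\Big)\le\exp\big(-\lambda\varepsilon L/4+Ce^\lambda\sqrt\delta\,ML\big).
$$

This is at most $e^{-10L}$ for $\lambda=44/\varepsilon$ and small $\delta$. Also, (4) gives $\mathbb E e^{cq_j|g_j|^2/D}\le2^{q_j}$. Hence $\sum q_j|g_j|^2=O(LD)$ except with probability $e^{-10L}$, and then $\mathbb E(|X|^2\mid g)=O(LD)$.

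Exclude both exceptional events. If the final density $f$ were not spread, no $f_j$ would be, and

$$
\operatorname{Ent}(f)\ge\log\operatorname{vol}\mathbb B_\eta+(1+\varepsilon/2)L\ge\tfrac D2\log D+\varepsilon L/2 .
$$

The Gaussian maximum entropy bound gives $\operatorname{Ent}(f)\le\frac D2\log D+O(D\log\Lambda)$, a contradiction. So $f$ is spread.

By Markov's inequality, intersecting $A$ with a centered ball of radius $O(\sqrt{LD})$ gives a set $A_0$ with $\mathbb P(X\notin A_0\mid g)\le\delta/2$. Then $\delta\le T\operatorname{vol}A_0+\delta/2$, so $\operatorname{vol}A_0\ge D^{D/2}e^{-O(D)}$. Therefore $\gamma(A)\ge e^{-O(D\log\Lambda)}\ge e^{-\ell}$. ∎

### 4.2 From volume to a prescribed target

Next we reach a prescribed point using only $o(L)$ further columns. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $\alpha(A)=\Phi^{-1}(\gamma(A))$. The Gaussian isoperimetric inequality (Borell, 1975) states that passing to the $s$-neighborhood of a set increases $\alpha$ by at least $s/\sqrt L$. Adding one random translate has a comparable effect.

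**Lemma 2.** *Let $g,g'$ be independent with a common regular law, and let $A$ be a Borel set with $|\alpha(A)|\le\sqrt{2\ell}$. With probability at least $1/4$,*

$$\alpha\big(A\cup(A+g'-g)\big)\ge\alpha(A)+c/\sqrt L .$$

*Proof.* Put $w=g'-g$ and $\iota=\varphi(\alpha(A))\ge e^{-\ell}/3$. Let $\nu$ be the restriction of the law of $w$ to any symmetric set of probability at least $1/2$. Define

$$
\mathcal E_\nu(F)=\iint\big(F(x+y)-F(x)\big)^2\min\{\gamma(x),\gamma(x+y)\}\,dx\,\nu(dy).
$$

Write $\mathcal E_K$ for the same form with $\mathcal N(0,K^2I)$ in place of $\nu$. We will show that

$$
\mathcal E_\nu(\mathbf 1_A)\ge c\iota/\sqrt L. \tag{7}
$$

Fix an integer $K\ge6$, to be chosen later. Until then, $c$ and $C$ do not depend on $K$. For standard Gaussian $z$, set

$$
V(x)=\mathbb P(x+Kz\in A),\qquad F=\mathbf 1_A-V,\qquad\Delta=\int|F|^{3/2}d\gamma .
$$

Thus $|F(x)|$ is the probability of the event $E_x$ that exactly one of $x$ and $x+Kz$ lies in $A$.

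*Step 1: smoothness.* We have $\nabla V(x)=K^{-1}\mathbb E[z(\mathbf 1_A(x+Kz)-\mathbf 1_A(x))]$. Hölder's inequality in each direction gives $|\nabla V|\le2|F|^{3/4}/K$. By log-concavity,

$$
\min\{\gamma(x),\gamma(x+y)\}\le\gamma(x+sy)\qquad(0\le s\le1). \tag{8}
$$

Integrating $\nabla V$ along segments therefore gives

$$
\mathcal E_\nu(V)+\mathcal E_1(V)\le C\int|\nabla V|^2d\gamma\le C\Delta/K^2. \tag{9}
$$

*Step 2: isoperimetry.* Let $\Omega=\{|F|>1/3\}$ and $p=\min\{\gamma(A),1-\gamma(A)\}$. If $\gamma(\Omega)\ge p/2$, then $\gamma(\Omega)\ge c\iota/\sqrt L$, because $\iota\le Cp(1+|\alpha(A)|)$.

Otherwise $A\setminus\Omega$ and $A^c\setminus\Omega$ both have measure at least $p/2$. We have $V\ge2/3$ on the first and $V\le1/3$ on the second, so their distance is at least $K/6\ge1$. Isoperimetry and concavity of $\varphi\circ\Phi^{-1}$ give

$$\gamma(\Omega)\ge\varphi(\Phi^{-1}(p/2))/\sqrt L\ge\iota/(2\sqrt L).$$

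In both cases $\Delta\ge c\iota/\sqrt L$. In particular, the ball $\mathcal G=\mathbb B_{L\Lambda^{-1/8}}$ satisfies $\gamma(\mathcal G^c)\le e^{-D\Lambda^{3/4}/8}=o(\Delta)$.

*Step 3: Gaussian steps.* Let $\lambda=\min\{1,\gamma(x+Kz)/\gamma(x)\}$. For $x\in\mathcal G$,

$$
\mathbb E\lambda^{-2}\le1+\mathbb E\exp\big((2K\langle x,z\rangle+K^2|z|^2)/L\big)\le4 .
$$

Hölder's inequality then gives $\mathbb E[\lambda\mathbf 1_{E_x}]\ge|F(x)|^{3/2}/2$, so $\mathcal E_K(\mathbf 1_A)\ge\Delta/4$. If a step $Kz$ changes $\mathbf 1_A$, so does one of its $K$ equal parts. By (8),

$$
\mathcal E_1(\mathbf 1_A)\ge\mathcal E_K(\mathbf 1_A)/K\ge\Delta/(4K). \tag{10}
$$

*Step 4: comparison.* The variable $\langle\omega,w\rangle$ has a unimodal density bounded by $C/|\omega|$. It is therefore within $s$ of $2\pi\mathbb Z$ with probability at most $Cs(1+1/|\omega|)$. Taking $s=c\min\{|\omega|,1\}$ makes this at most $1/4$, whence

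$$
\int(1-\cos\langle\omega,y\rangle)\,\nu(dy)\ge c\min\{|\omega|^2,1\}\ge c\,(1-e^{-|\omega|^2/2}).
$$

Put $\phi=\sqrt\gamma$ and $Q_\nu=\iint((F\phi)(x+y)-(F\phi)(x))^2dx\,\nu(dy)$. Define $Q_1$ likewise from $\mathcal N(0,I)$. Plancherel's identity gives $Q_\nu\ge cQ_1$.

To return to the weighted forms, order each pair so that $\phi(x)\ge\phi(x')$ and write

$$
F(x)\phi(x)-F(x')\phi(x')=(F(x)-F(x'))\phi(x')+F(x)(\phi(x)-\phi(x')).
$$

Minkowski's inequality and the symmetry of $\nu$ yield

$$
\big(\sqrt{Q_\nu}-\sqrt{\mathcal E_\nu(F)}\big)^2\le2\int F(x)^2\int\Big(1-\frac{\phi(x+y)}{\phi(x)}\Big)_+^2\nu(dy)\,\gamma(dx).
$$

The inner integral is at most $1$ everywhere, and at most $C(|x|^2+D^2)/L^2=o(1)$ on $\mathcal G$. So the right side is $o(\Delta)$. The same holds for $Q_1$ and $\mathcal E_1$. The square roots of these forms are seminorms, so (9) and (10) imply

$$
\sqrt{\mathcal E_\nu(\mathbf 1_A)}\ge\big(cK^{-1/2}-CK^{-1}-o(1)\big)\sqrt\Delta .
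$$

Choosing $K$ to be a large constant proves (7).

*Step 5: growth.* Let $G(y)=\gamma((A+y)\setminus A)$. The integral over $x$ in $\mathcal E_\nu(\mathbf 1_A)$ is at most $G(y)+G(-y)$. By (7), the symmetric event $\{G(w)+G(-w)<c\iota/\sqrt L\}$ cannot have probability $1/2$ or more. Hence $G(w)\ge c\iota/(2\sqrt L)$ with probability at least $1/4$. Finally, $\Phi(\alpha(A)+s)-\gamma(A)\le3s\iota$ for $0\le s\le1/\sqrt L$, which gives the claim. ∎

**Lemma 3.** *There is a constant $K_0$ with the following property. Let $g_1,\dots,g_n$ be independent with a common regular law, where $n\ge K_0L$. Fix a Borel set $A$ with $\gamma(A)\ge e^{-\ell}$ and a vector $y_0$ with $|y_0|\le L\Lambda^{-1/4}$. With probability at least $1-e^{-10L}$, some set $I$ of at most $CL\Lambda^{-1/4}$ indices satisfies $0\in A+y_0+\sum_{i\in I}g_i$.*

*Proof.* Divide the vectors into three nearly equal groups. Starting from $A'=A$ and $y=y_0$, we maintain the property that every point of $A'+y$ is a point of $A+y_0$ plus a subset sum of accepted vectors.

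Read the first group in pairs $(g,g')$ until $\alpha(A')>\sqrt{2\ell}$. Accept a pair if it gives the increase in Lemma 2 and also satisfies $\langle g,y\rangle\le C|y|$ and $|g|^2\le CD$. For large $C$, this has conditional probability at least $1/8$. On acceptance, replace $A'$ by $A'\cup(A'+g'-g)$ and $y$ by $y+g$. At most $C\sqrt{\ell L}\le CL\Lambda^{-1/4}$ acceptances are needed, and each increases $\max\{|y|,D\}$ by at most a constant. At the end, $\gamma(\mathbb R^D\setminus A')\le e^{-\ell}$.

Read the second group until $|y|\le\ell$. Accept $g$ if $\langle g,y\rangle\le-c|y|$ and $|g|^2\le CD$, and add it to $y$. By regularity, acceptance has conditional probability bounded below. Since $\ell/D\to\infty$, each acceptance decreases $|y|$ by at least $c/2$. Again $CL\Lambda^{-1/4}$ acceptances suffice. By Chernoff's bound, both stages finish except with probability $e^{-cn}$.

Divide the third group into blocks of $\ell$ vectors, and let $s$ be a block sum. By (4) and Fourier inversion, its density is at most

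$$\int\min\{1,C/|\omega|\}^\ell\,d\omega\le(C/D)^{D/2}.$$

Exponential moments on a $1/2$-net of the sphere give $\mathbb P(|s|>C\ell)\le e^{-\ell}$. Comparing densities on the remaining ball,

$$
\mathbb P(-y-s\notin A')\le e^{-\ell}+(C\Lambda)^{D/2}e^{C\ell^2/L}e^{-\ell}\le e^{-\ell/2}.
$$

So, except with probability $e^{-cn}$, some block has $0\in A'+y+s$. Accept that block, and take $K_0$ large. ∎

## 5 Lookup Error Analysis

We state the main result and then turn to its proof.

**Theorem 1.** *Under the assumptions of Section 3, w.h.p.*

$$
\rho=(\kappa+o(1))\,\frac{(d-1)^2\log^2(m/d)}{2f_*\,m}.
$$

*In particular, if the entries of $R$ are independent and uniform on $[-1,1]$, then*

$$\rho=(\kappa+o(1))\,\frac{(d-1)^2\log^2(m/d)}{m}$$

*in the Euclidean norm for all $2\le d=o(m)$, and in the maximum norm for $2\le d=m^{o(1)}$.*

The formula reflects three effects. First, covering a patch of the boundary to within $h$ takes about $e^L$ table entries. Second, that many entries are found only by going to a depth of order $h$. Third, there are about $e^L$ nearly independent directions, and the worst of them fixes the constant.

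### 5.1 On Theorem 1

For $\theta=\beta u$ with $|u|=1$, put $t_i=\langle u,r_i\rangle$ and $b^u_i=\mathbf 1_{\{t_i>0\}}$. The point $Rb^u$ maximizes $\langle u,\cdot\rangle$ on $\mathcal X$, and we call $\langle u,Rb^u-x\rangle$ the *depth* of $x$. Flipping bit $i$ of $b^u$ adds

$$\tilde r_i=-\operatorname{sign}(t_i)\,r_i=-|t_i|u+g_i,\qquad g_i\perp u .$$

Let $q_i=1/(1+e^{\beta|t_i|})$ and $\psi(t)=\log(1+e^{-|t|})$, and define

$$
x(\theta)=\sum_i\frac{r_i}{1+e^{-\beta t_i}}=Rb^u+\sum_iq_i\tilde r_i,\qquad
S(\theta)=\sum_iH(q_i),\qquad Z(\theta)=\sum_i\psi(\beta t_i).
$$

Direct calculation gives

$$
\operatorname{depth}x(\theta)=\frac{S(\theta)-Z(\theta)}\beta,\qquad
\sum_{b\in\{0,1\}^m}e^{-\beta\operatorname{depth}Rb}=e^{Z(\theta)}. \tag{11}
$$

Under (5), moving $\theta$ by $e^{-2\Lambda}$ changes $x(\theta)$ and $S(\theta)$ by at most $2\eta$. Every subset of $\{|\theta|\le e^\Lambda\}$ has a net of this resolution with at most $e^{7L}$ points. We call it a *fine net*.

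Finally, consider the compact convex sets

$$\mathcal X_s=\Big\{Rp:\ p\in[0,1]^m,\ \sum_iH(p_i)\ge s\Big\}.$$

**Lemma 4.** *There is a constant $M_0$ such that, with $\mathcal A=\{\theta: m/(M_0L)\le|\theta|\le M_0m/L\}$, the following holds w.h.p. For every unit $u$ and $s\in[L,4L]$, some $\theta=\beta u\in\mathcal A$ has $S(\theta)=s$, and $x(\theta)$ is the unique maximizer of $\langle u,\cdot\rangle$ on $\mathcal X_s$.*

*Proof.* By (2), $\mathbb E e^{20S(\theta)}\le e^{Cm/\beta}$. So for large $M_0$, a fixed point of the outer sphere has $S\le L/2$ except with probability $e^{-9L}$. On the inner sphere, $S\ge c\,\#\{i:\beta|t_i|\le1\}$, and this binomial count has mean at least $cM_0L$. So $S\ge5L$ there except with probability $e^{-9L}$. Fine nets of the two spheres and continuity in $\beta$ give the first claim.

For the second, the unique maximizer of $\langle\theta,Rp\rangle+\sum H(p_i)$ is $p_i=1/(1+e^{-\beta t_i})$, which has entropy exactly $s$. Every other $p$ of entropy at least $s$ therefore has smaller $\langle\theta,Rp\rangle$. ∎

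**Lemma 5.** *Fix $\varepsilon\in(0,1]$. W.h.p., every point of $\mathcal X_{(1+\varepsilon)L}$ is within Euclidean distance $o(h)$ of $\widehat{\mathcal X}$.*

*Proof. Step 1: one parameter.* Fix $\theta\in\mathcal A$. We show that, except with probability $O(e^{-8L})$, the inequality $S(\theta)\ge(1+3\varepsilon/4)L$ implies that $x(\theta)$ is within $o(h)$ of the table.

For a unit vector $v\perp u$, (2) gives $\mathbb E\exp\big(e^{-\beta|t_i|/2}(1+|\langle v,r_i\rangle|)\big)\le1+C/\beta$. By Markov's inequality and a $1/2$-net, there is a constant $M$ such that, except with probability $e^{-10L}$,

$$
\sum_ie^{-\beta|t_i|/2}\big(1+|\langle v,r_i\rangle|\big)\le ML\quad\text{for all unit }v\perp u. \tag{12}
$$

Let

$$I_1=\{i:\beta|t_i|\le\log\Lambda\},\qquad I_2=\{i:\log\Lambda<\beta t_i\le2\log\Lambda\}.$$

The size of $I_2$ is binomial with mean at least $cL\log\Lambda$, so it is at least $K_0L$ except with probability $e^{-10L}$.

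For $i\notin I_1$, each of $q_i$, $\beta|t_i|q_i$ and $H(q_i)$ is at most $C\Lambda^{-1/3}e^{-\beta|t_i|/2}$. Thus (12) and the assumed bound on $S(\theta)$ give

$$
\sum_{I_1}H(q_i)\ge(1+\varepsilon/2)L,\qquad
\sum_{i\notin I_1}q_i|t_i|=o(h),\qquad
\Big|\sum_{i\notin I_1}q_ig_i\Big|\le L\Lambda^{-1/4}. \tag{13}
$$

Now condition only on $I_1$, $I_2$ and $(t_i)_{i\in I_1}$. The vectors $g_i$ for $i\in I_1\cup I_2$ are then independent and regular, and identically distributed on $I_2$. We need consider only conditionings for which $|I_2|\ge K_0L$, $\sum_{I_1}e^{-\beta|t_i|/2}\le ML$, and the first inequality of (13) holds. Define

$$
A=\mathbb B_\eta+\Big\{\sum_{I_1}(\xi_i-q_i)g_i:\ \xi\in\{0,1\}^{I_1},\ \Big|\sum_{I_1}(\xi_i-q_i)|t_i|\Big|\le h\Lambda^{-1/4}\Big\}.
$$

Independent Bernoulli variables $\xi_i$ with means $q_i$ meet the constraint with probability $1-o(1)$, because $\sum_{I_1}q_it_i^2=O(L/\beta^2)=O(h^2/L)$. By Lemma 1, $\gamma(A)\ge e^{-\ell}$ except with probability $2e^{-10L}$.

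Apply Lemma 3 to the vectors of $I_2$, for every $y_0$ in an $\eta$-net of $\mathbb B_{L\Lambda^{-1/4}}$ with at most $e^{2L}$ points. All applications succeed except with probability $e^{-8L}$. By (13), one such $y_0$ is within $\eta$ of $-\sum_{i\notin I_1}q_ig_i$.

We obtain $\xi$ and $I\subset I_2$. Flip the corresponding bits of $b^u$ to get $b$. The component of $Rb-x(\theta)$ orthogonal to $u$ has length at most $2\eta$. Its component along $u$ has length at most

$$h\Lambda^{-1/4}+o(h)+2|I|\log\Lambda/\beta=o(h).$$

*Step 2: points of low entropy.* By Step 1 and a fine net of $\mathcal A$, w.h.p. every $x(\theta)$ with $\theta\in\mathcal A$ and $S(\theta)\ge(1+\varepsilon)L$ is within $o(h)$ of the table. By Lemma 4, these points include the boundary of $\mathcal X_s$ for each $s\in[(1+\varepsilon)L,4L]$.

Let $x\in\mathcal X_{(1+\varepsilon)L}\setminus\mathcal X_{4L}$, and let $s$ be maximal with $x\in\mathcal X_s$. If $x$ were interior to $\mathcal X_s$, it would be a proper convex combination of a point of $\mathcal X_s$ and the center $R\mathbf 1/2$, whose entropy is $m\log2>s$. Concavity of entropy would contradict maximality. So $x$ is a boundary point and is covered.

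*Step 3: points of high entropy.* Append an independent standard Gaussian row to $R$, and mark quantities for the new matrix with a prime. Its columns satisfy our assumptions, with $L'\le2L$ and $h'\le4h$. Every $x\in\mathcal X_{4L}$ is the projection of a point of $\mathcal X'_{2L'}$. Moving along the last coordinate, it is also the projection of a boundary point of that set. By Step 2, that point is within $o(h')$ of the new table. Dropping the last coordinate finishes the proof. ∎

It remains to determine how small $Z$ can be. The ratio in (1) tends to infinity at both ends, because $J(\tau)\le C\tau$, and $J(\tau)=o(\tau)$ as $\tau\to\infty$. From now on, fix a minimizer $\tau$, and write $J=J(\tau)$, $J'=J'(\tau)$ and $a_*=(1+\tau)/(2J)$. Stationarity gives $J'/J=(\tau-1)/(\tau(1+\tau))$, and hence

$$
a_*(J-\tau J')=1,\qquad a_*(1-a_*J')=\kappa. \tag{14}
$$

With $\chi=1-e^{-\tau\psi}$, equation (3) gives

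$$
\mathbb E e^{-\tau Z(\theta)}=e^{-(a(\theta)J+o(1))L}\qquad(|\theta|\asymp m/L). \tag{15}
$$

**Lemma 6.** *Fix $\varepsilon>0$. W.h.p., every $\theta\in\mathcal A$ with $Z(\theta)\le3L/2$ satisfies $\tau Z(\theta)\ge(a(\theta)J-1-\varepsilon)L$.*

*Proof.* Choose $O(\Lambda)$ concentric spheres in $\mathcal A$, including its two boundary spheres, with successive radii in ratio at most $1+1/\Lambda$. Take a $1/\Lambda$-net of each. The spheres have dimension $D$ and radius $O(e^\Lambda/\Lambda)$, so there are at most $e^{L+o(L)}$ net points. By (15), Markov's inequality and a union bound, w.h.p. all of them satisfy the claimed inequality with $\varepsilon/2$ in place of $\varepsilon$.

Almost everywhere, $\nabla Z=\sum q_i\tilde r_i$ and $\sum q_i\le Z$. By (5), $\min\{Z,2L\}$ is therefore $CL\sqrt\Lambda$-Lipschitz. Given $\theta$ as in the statement, move outward to the next sphere, which does not increase $Z$, and then to a nearest net point $\theta'$ on it. We get $Z(\theta')\le Z(\theta)+o(L)$ and $a(\theta')=a(\theta)+o(1)$, which proves the claim. ∎

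**Lemma 7.** *Let $u_*$ attain $f_*$, fix $a\in(0,a_*)$, and set $\beta=2f_{u_*}(0)m/(aL)$. W.h.p. there is a unit vector $u$ such that*

1. *$\|u\|_*\le\|u_*\|_*+o(1)$ and $Z(\beta u)\le(aJ'+o(1))L$;*
2. *$\mathcal X$ contains a set of depth $o(h)$ in direction $u$ whose projection onto $u^\perp$ has volume at least $(cD)^{D/2}$.*

*Proof.* Let $\mathcal U$ be a maximal $(\Lambda/\beta)$-separated set of unit vectors within distance $1/(\Gamma\Lambda)$ of $u_*$. Volume comparison gives $e^{L-o(L)}\le|\mathcal U|\le e^L$. Each $u\in\mathcal U$ has $\|u\|_*\le\|u_*\|_*+1/\Lambda$ and $a(\beta u)=a+o(1)$.

Put $\zeta=aJ'$ and $\sigma=aJ-\tau\zeta$. By (14), $\sigma=a/a_*<1$. Fix $0<\varepsilon<(1-\sigma)/\tau$, and let $E_u=\{Z(\beta u)\le(\zeta+\varepsilon)L\}$. Under the law tilted by $e^{-\tau Z(\beta u)}$, the columns remain independent. By (3), $Z(\beta u)$ then has mean $(\zeta+o(1))L$ and variance $O(L)$. Chebyshev's inequality and (15) give

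$$\mathbb P(E_u)\ge e^{-(\sigma+\tau\varepsilon+o(1))L}.$$

For distinct $u,u'\in\mathcal U$, the joint density of $\langle u,r\rangle$ and $\langle u',r\rangle$ is at most $C/|u-u'|$. Hence

$$m\,\mathbb E\big[\chi(\beta\langle u,r\rangle)\chi(\beta\langle u',r\rangle)\big]\le Cm/(\beta\Lambda)=o(L).$$

It follows that $\mathbb E e^{-\tau Z(\beta u)-\tau Z(\beta u')}\le e^{-(2aJ-o(1))L}$, and so $\mathbb P(E_u\cap E_{u'})\le e^{-2(\sigma-\tau\varepsilon-o(1))L}$. The expected number of events $E_u$ that occur tends to infinity. The second moment inequality thus shows that $Y=\min_{u\in\mathcal U}Z(\beta u)$ satisfies

$$
\mathbb P\big(Y\le(\zeta+\varepsilon)L\big)\ge e^{-5\tau\varepsilon L}. \tag{16}
$$

Let $Y^{(i)}$ be $Y$ with column $i$ resampled. Evaluating at the old minimizer shows that

$$\sum_i\mathbb E\big[(Y^{(i)}-Y)_+^2\mid R\big]\le v:=m\max_{u\in\mathcal U}\mathbb E\psi(\beta\langle u,r\rangle)^2=O(L).$$

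For a function of independent variables, such an almost sure bound implies $\mathbb P(Y<\mathbb EY-t)\le e^{-t^2/(4v)}$ (Boucheron et al., 2003, Corollary 3). It also implies $\operatorname{Var}Y\le v$, by the Efron–Stein inequality. Comparison with (16) gives $\mathbb EY\le(\zeta+\varepsilon+C\sqrt\varepsilon)L$. Since $\varepsilon$ is arbitrary, part 1 follows.

We prove part 2 for all $u\in\mathcal U$ at once. For fixed $u$, scan the columns with $0<t_i\le C_1L/m$. Their number is binomial with mean at least $cC_1L$, and given their indices, their vectors $g_i$ are independent and regular. If $P$ is an orthogonal projection of rank $k$ in $u^\perp$, then $\mathbb E|Pg_i|^2\ge ck$ and $\mathbb E|Pg_i|^4\le Ck^2$. By the Paley–Zygmund inequality, $g_i$ has probability at least $c$ of being at distance at least $c\sqrt k$ from a given subspace of codimension $k$.

For a large constant $C_1$, greedy selection therefore finds $D$ vectors with determinant at least $c^D\sqrt{D!}$ in absolute value, except with probability $e^{-2L}$. The corresponding parallelepiped $Rb^u+\sum[0,1]\tilde r_i$ lies in $\mathcal X$ and has depth at most $C_1DL/m=o(h)$. A union bound over $\mathcal U$ completes the proof. ∎

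*Proof of Theorem 1.* For the upper bound, fix $\varepsilon\in(0,1/2)$ and put $s=(1+\varepsilon)L$. For any unit $u$, take $\theta$ from Lemma 4 and write $a=a(\theta)$. Then $Z(\theta)\le s$ and $L/\beta=ah/(2f_u(0))$. By (11) and Lemma 6,

$$
\operatorname{depth}x(\theta)\le\frac h{2f_u(0)}\cdot\frac{a(1+\varepsilon)(1+\tau)-a^2J}\tau
\le\frac{(1+\varepsilon)^2\kappa h}{2f_*}\,\|u\|_* ,
$$

where we maximized the quadratic in $a$. The left side is the difference between the support functions of $\mathcal X$ and $\mathcal X_s$ at $u$. Hence every point of $\mathcal X$ is within $(1+\varepsilon)^2\kappa h/(2f_*)$ of $\mathcal X_s$ in the norm $\|\cdot\|$. Lemma 5 adds only $o(h)$ to reach the table. Let $\varepsilon\to0$.

For the lower bound, fix $a<a_*$ and take $u$ from Lemma 7. Fix $0<\varepsilon<1-aJ'$, and put

$$t=\frac{(1-aJ'-\varepsilon)L}\beta=\frac{a(1-aJ'-\varepsilon)\,h}{2f_{u_*}(0)}.$$

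By (11), at most $e^{(1-\varepsilon+o(1))L}$ table entries have depth at most $t$. Place Euclidean balls of radius $\Gamma t$ around their projections onto $u^\perp$. Since $h=D\Lambda^2e^{-\Lambda}$, their total volume is at most

$$e^{(1-\varepsilon+o(1))L}\,(C\Gamma h/\sqrt D)^D=D^{D/2}e^{-\varepsilon L+o(L)}.$$

They cannot cover the projection in part 2 of Lemma 7. So some $x\in\mathcal X$ of depth $o(h)$ is at distance at least $t$, in $\|\cdot\|$, from all these entries. Its distance from every deeper entry is at least $(t-o(h))/\|u\|_*$. As $\|u\|_*\ge1$,

$$\rho\ge\big(a(1-aJ'-\varepsilon)-o(1)\big)\frac h{2f_*}.$$

Let $\varepsilon\to0$ and $a\to a_*$, and use (14). Since $\Lambda\sim\log(m/d)$, the general formula follows.

Both $\rho$ and $1/f_*$ scale linearly with $R$, so the formula also applies to entries uniform on $[-1,1]$. Every central hyperplane section of the unit cube has volume at least one (Hensley, 1979). Thus $f_u(0)\ge1/2$, with equality at coordinate vectors, and $f_*=1/2$ for both norms. ∎

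## 6 Discussion

**Acquisition function optimization.** If the lower confidence bound is $\lambda$-Lipschitz on $\mathcal X$, then lookup raises its minimized value by at most $\lambda\rho$. This term is added to the instantaneous regret bound in Lemma 2 of Kim et al. (2022). Among all $\lambda$-Lipschitz functions, the increase $\lambda\rho$ is attained by $x\mapsto\lambda\|x-x_0\|$, where $x_0$ is farthest from the table.

**Choice of latent dimension.** With uniform entries, a bit flip has root mean square length $\sqrt{d/3}$. The Euclidean lookup error crosses this length at

$$d\sim\Big(\frac{3\sqrt3\,m}{\kappa\log^2m}\Big)^{2/3}.$$

**Choice of distribution.** Standard Gaussian entries give the Euclidean constant $\sqrt{\pi/2}\,\kappa$, while uniform entries of variance one give $\sqrt3\,\kappa$. The uniform error is larger by a factor of about $1.38$. This persists as $d\to\infty$, although most marginals of the cube become Gaussian, because a small cap around a coordinate axis already contains $e^{L-o(L)}$ nearly independent directions.

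**Exceptional directions.** In a fixed direction, (3) and Chebyshev's inequality give $Z\sim aL\pi^2/12$ and $S\sim aL\pi^2/6$. The depth at entropy $L$ then has coefficient $3/\pi^2\approx0.304$ in place of $\kappa$. Examining one direction would thus miss a factor of about $2.76$.

**Limitations.** The theorem is asymptotic and does not describe the small instances tested by Kim et al. (2022), where $d$ is comparable to $m$. It does not cover discrete or uncentered entries, and it gives no fast algorithm for finding a nearby entry.

## 7 Conclusion

We determined, with its leading constant, the largest distance between the random polytope of CBO-Lookup and its lookup table. Every fractional vector with entropy above $(1+\varepsilon)(d-1)\log(m/d)$ can be rounded with an error of smaller order. The worst queries lie in a thin boundary layer, whose greatest thickness is set by $\kappa$ and the smallest central section of the column distribution.

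## References

- C. Andrieu, A. Lee, S. Power, A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*, 2024.
- A. Barvinok, J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.*, 2010.
- L. Becchetti et al. On the multidimensional random subset sum problem. arXiv:2207.13944, 2022.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- S. Borst, D. Dadush, S. Huiberts, S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346, 2020.
- S. Borst, D. Dadush, D. Mikulincer. Integrality gaps for random integer programs via discrepancy. *SODA*, 2023.
- S. Boucheron, G. Lugosi, P. Massart. Concentration inequalities using the entropy method. *Ann. Probab.*, 2003.
- S. S. Dey, Y. Dubey, M. Molinaro. Branch-and-bound solves random binary IPs in polytime. *SODA*, 2021.
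- M. E. Dyer, A. M. Frieze. Probabilistic analysis of the multidimensional knapsack problem. *Math. Oper. Res.*, 1989.
- M. Fradelizi, M. Madiman, A. Marsiglietti, A. Zvavitch. The convexification effect of Minkowski summation. *EMS Surv. Math. Sci.*, 2018.
- A. V. Goldberg, A. Marchetti-Spaccamela. On finding the exact solution of a zero-one knapsack problem. *STOC*, 1984.
- D. Hensley. Slicing the cube in $\mathbb R^n$ and probability. *Proc. Amer. Math. Soc.*, 1979.
- J. Kim, S. Choi, M. Cho. Combinatorial Bayesian optimization with random mapping functions to convex polytopes. *UAI*, 2022. arXiv:2011.13094.
- G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *CCC*, 2012.
- L. Lovász, J. Spencer, K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 1986.
- L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
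- G. S. Lueker. On the average difference between the solutions to linear and integer knapsack problems. *Applied Probability–Computer Science: The Interface*, 1982.
- G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Struct. Algorithms*, 1998.
- R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.
- P. Turner, R. Meka, P. Rigollet. Balancing Gaussian vectors in high dimension. *COLT*, 2020.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
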